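# Sharp Rank-Dependent Regret for Online Quantum State Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online quantum state learning, a learner predicts $d$-dimensional states against $T$ adversarial two-outcome measurements. For $L$-Lipschitz convex losses and measurements of rank at most $M$, Chen and Wang (2020) proved the regret bound $2L\sqrt{MT}$. Bansal and Liu (2026) showed that the correct order is $L\sqrt{T\ln(1+M)}$. We go beyond these results in two ways. First, we determine the leading constant: exponentiating the Tsallis-2 iterate gives regret $(1+o(1))L\sqrt{(T/2)\ln M}$ in every dimension, which is optimal as $M\to\infty$. Second, for strongly convex losses we determine the minimax regret up to universal constants for every dimension, rank and horizon. For the $L_2$ loss with bounded feedback, the dependence on the rank disappears at $T=M^4$. The regret is then $\Theta(\sqrt T)$ until $T=M^2d^2$, and $\Theta((MdT)^{1/3})$ until $T=d^5/M$, after which it is logarithmic. The same rate function gives the optimal small loss bound.

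## 1 Introduction

Learning an unknown state from measurement data is a basic step in verifying a quantum device. Full tomography has a cost exponential in the number of qubits, but many applications only require predicting the outcomes of the measurements that actually occur. Aaronson et al. [1] formulated this task as online learning, so that the measurements may be adversarial. They obtained regret $O(L\sqrt{T\ln d})$.

Measurements often have low rank. The main theorem of Chen and Wang [2] exploits this through Regularized Follow-the-Leader (RFTL) with the Tsallis-2 entropy. Its regret is $2L\lambda\sqrt T$ when the measurements have Frobenius norm at most $\lambda$, and hence $2L\sqrt{MT}$ for rank $M$. The strongest subsequent result we know is due to Bansal and Liu [3]. They prove the bound $2\sqrt e\,L\sqrt{T\ln(1+\lambda^2)}$ by Schatten-norm mirror descent, with a lower bound of the same order. Its classical antecedent is the sparse-gains bound of Kwon and Perchet [4].

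Two questions remain.

- **The leading constant.** Even with the best Schatten exponent, the bound of [3] is $(1+o(1))L\sqrt{2eT\ln M}$. This exceeds the classical lower bound for $M$ experts [5] by a factor $2\sqrt e$. It is not clear whether a large ambient dimension must cost such a factor.
- **Curved losses.** The lower bound of [3] uses the absolute loss and does not apply to the $L_2$ loss. For the latter, the known upper bounds are $O(\sqrt{T\ln(1+M)})$ and the generic exp-concave bound $O(d^2\ln T)$ [6]. In classical regression on $\ell_1$ balls, Gerchinovitz and Yu [7] found a single transition between square-root and logarithmic regret.

This paper answers both.

- We add one exponentiation step to the algorithm of [2]. This replaces $2L\lambda\sqrt T$ by $L\sqrt{T\ln(1+4\lambda^2)}$. With another tuning it gives $(1+o(1))L\sqrt{(T/2)\ln M}$, which is optimal including the constant. (Section 3)
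- For strongly convex losses we prove matching upper and lower bounds for all $d,M,T$. They can be polynomially smaller than both earlier bounds. For example, with the $L_2$ loss, $M=1$ and $T=d^4$, the earlier bounds give $O(d^2)$, while the minimax regret is $\Theta(d^{5/3})$. We also replace the small loss bound $O(\sqrt{L_T^*\ln d\ln T}+\ln d\ln T)$ of [2] by the optimal one. (Section 4)

## 2 Preliminaries and Problem Description

**States and measurements.** Let $d\ge2$, and let $\mathcal S_d$ be the set of $d\times d$ density matrices. A two-outcome measurement is a matrix $0\le E\le I$. It accepts $\rho$ with probability $\langle E,\rho\rangle=\operatorname{Tr}E\rho$.

**Norms and entropy.** We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Frobenius and operator norms. For Hermitian $G$, let $G_+$ be its positive part and $w(G)=\lambda_{\max}(G)-\lambda_{\min}(G)$. The Tsallis-2 entropy is $S_2(\rho)=1-\|\rho\|_2^2$. We put $\ln^+x=\max\{\ln x,0\}$. The letters $c,C$ denote positive universal constants.

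**Standard tools.** The Golden–Thompson inequality states that $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ for Hermitian $X,Y$.

We also use Csiszár's projection theorem [8]. Let $\mathcal P$ be a convex set of probability measures, closed in total variation, that contains a measure of finite divergence from $\tilde P$. Then $\mathrm{KL}(\cdot\|\tilde P)$ has a minimizer $P$ in $\mathcal P$, and

$$\mathrm{KL}(Q\|P)\le \mathrm{KL}(Q\|\tilde P)\qquad\text{for all }Q\in\mathcal P.\tag{1}$$

**Online learning and problem set-up.** In round $t$ the learner announces $\omega_t\in\mathcal S_d$. The adversary then reveals a measurement $E_t$ and a convex loss $\ell_t:[0,1]\to\mathbb R$ with subgradients $|\ell_t'|\le L$. Define

$$L_T^*=\min_{\rho\in\mathcal S_d}\sum_{t=1}^T\ell_t(\langle E_t,\rho\rangle),\qquad \operatorname{Reg}_T=\sum_{t=1}^T\ell_t(\langle E_t,\omega_t\rangle)-L_T^*.$$

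A loss is $\mu$-strongly convex if $\ell(y)\ge\ell(z)+\ell'(z)(y-z)+\frac\mu2(y-z)^2$ on $[0,1]$. This forces $\mu\le2L$. The main example is the $L_2$ loss $(z-b_t)^2$ with $b_t\in[-1,2]$, so that the feedback may be a probability plus noise of size at most one. It has $L=4$ and $\mu=2$.

For an integer $1\le M\le d$, let $\operatorname{Val}_T(\mu)$ be the minimax regret for $L$-Lipschitz, $\mu$-strongly convex losses and measurements of rank at most $M$. Our upper bounds use only the weaker condition $\|E_t\|_2^2\le M$. Our lower bounds also hold for randomized learners, in expectation.

## 3 Learning with the exponentiated Tsallis-2 iterate

The algorithm computes the RFTL iterate of [2], but predicts a nonlinear function of it.

> **Algorithm 1: Exponentiated Tsallis-2 RFTL**
>
> Input: $K>0$ and $\eta\ge0$. For $t=1,2,\dots$:
> 1. Compute $\sigma_t=\arg\min_{\sigma\in\mathcal S_d}\{\eta\sum_{s<t}\langle\nabla_s,\sigma\rangle-\frac K2S_2(\sigma)\}$.
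> 2. Predict $\omega_t=(e^{K\sigma_t}-I)/\operatorname{Tr}(e^{K\sigma_t}-I)$.
> 3. Receive $\nabla_t=\ell_t'(\langle E_t,\omega_t\rangle)E_t$.

Each round needs one eigendecomposition. Like the spectral hypentropy method of Ghai, Hazan and Singer [9], the update interpolates between additive updates and the matrix exponentiated gradient [10].

**Proposition 1.** *For $\eta>0$, arbitrary Hermitian matrices $\nabla_t$, and every $\rho\in\mathcal S_d$, Algorithm 1 satisfies*

$$\sum_t\langle\nabla_t,\omega_t-\rho\rangle\le\frac{\ln(1+K\|\rho\|_\infty)}\eta+\frac\eta8\sum_t\Big(w(\nabla_t)^2+\frac{4\|\nabla_t\|_2^2}K\Big).$$

The bound improves for mixed comparators, as do the relative-entropy bounds of Gong et al. [11], but it does not involve $d$. We will use this feature in Section 4.

**Theorem 2.** *Suppose $\frac1T\sum_t\|E_t\|_2^2\le\lambda^2$. For any $K>0$, Algorithm 1 with $\eta=\frac1L\sqrt{\frac{8\ln(1+K)}{T(1+4\lambda^2/K)}}$ has*

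$$\operatorname{Reg}_T\le L\sqrt{\frac T2\Big(1+\frac{4\lambda^2}K\Big)\ln(1+K)}.$$

*In particular, $K=4\lambda^2$ gives $\operatorname{Reg}_T\le L\sqrt{T\ln(1+4\lambda^2)}$.*

**Corollary 3.** *For all $d\ge M\ge1$ and all $T$,*

$$\operatorname{Val}_T(0)\le L\sqrt{\tfrac T2\big(\ln M+\ln\ln(eM)+4\big)}.$$

*Conversely, as $M\to\infty$,*

$$\liminf_{T\to\infty}\ \inf_{d\ge M}\ \frac{\operatorname{Val}_T(0)}{L\sqrt T}\ge(1-o(1))\sqrt{\tfrac12\ln M}.$$

To leading order, rank-$M$ measurements in any dimension are therefore exactly as hard as $M$ classical experts. The proofs are in Appendix A.

## 4 Learning with curved losses and small loss bounds

### 4.1 Algorithm and results

Fix an integer $1\le M\le d$, and define

$$R(N)=\begin{cases}
\sqrt{N\ln(eM^4)},&0\le N\le1,\\
\sqrt{N\ln(eM^4/N)},&1\le N\le M^4,\\
\sqrt N,&M^4\le N\le M^2d^2,\\
(MdN)^{1/3},&M^2d^2\le N\le d^5/M,\\
d^2\big(1+\tfrac13\ln(MN/d^5)\big),&N\ge d^5/M.
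\end{cases}$$

This function is continuous and increasing, and $R(N)/\sqrt N$ is nonincreasing. In particular, $R$ is subadditive and $R(N)\le\sqrt{N\ln(eM^4)}$.

The algorithm treats the two ends of the comparator's spectrum differently. Exponential weights over $d\times k$ matrices learns the top $k$ eigenpairs. Each such matrix runs its own copy of Algorithm 1 to learn the remainder.

Given a budget $N>0$, set

$$\beta=\frac\mu{96L^2},\qquad B=\min\{\sqrt N,(MdN)^{1/3},d^2\},\qquad v=\frac{9B}N,$$

$$k=\min\{d,\lfloor\sqrt N/M\rfloor\},\qquad\Lambda=\ln\Big(1+\frac{2M}{k+1}\Big).$$

Let $\eta=\sqrt{\Lambda/(4N)}$ if $k<d$, and $\eta=0$ if $k=d$.

The experts are the matrices $Z\in\mathbb C^{d\times k}$. Under the prior $\pi$, their entries are independent centered complex Gaussians of variance $1/B$. Put

$$W(Z)=ZZ^\dagger-\operatorname{Tr}(ZZ^\dagger)\,I/d.$$

If $k=0$, there is a single expert, with $W=0$. Define

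$$\mathcal G=\{G=G^\dagger:\|G\|_\infty\le1,\ \|G\|_2^2\le M\},$$

$$\mathcal P=\{P:\ \mathbb E_{Z\sim P}(|\langle G,W(Z)\rangle|-2)_+^2\le v\ \text{ for all }G\in\mathcal G\}.$$

Finally, let $h(y)=y-y^2$ on $[-\frac12,\frac12]$, extended to $\mathbb R$ by its tangent lines at the endpoints. Then $h$ is concave, $0\le h'\le2$, and $h'$ is $2$-Lipschitz.

> **Algorithm 2: Gaussian mixture of RFTL learners**
>
> Input: budget $N$. Set $\tilde P_1=\pi$. For each $Z$, start a copy of Algorithm 1 with $K=M$ and rate $\eta$, and denote its predictions by $\nu_t(Z)$. For $t=1,2,\dots$:
> 1. Let $P_t=\arg\min_{P\in\mathcal P}\mathrm{KL}(P\|\tilde P_t)$.
> 2. Put $A_t(Z)=W(Z)+\nu_t(Z)$ and $\bar A_t=\mathbb E_{P_t}A_t(Z)$.
> 3. Find a saddle point $(\omega_t,H_t)$ of $\min_{\omega\in\mathcal S_d}\max_{H\in\mathcal G}\langle H,\bar A_t-\omega\rangle$. Predict $\omega_t$.
> 4. With $g_t=\ell_t'(\langle E_t,\omega_t\rangle)$, set $u_t=2\beta|g_t|$ and $G_t=\frac12(\operatorname{sgn}(g_t)E_t+H_t)$.
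> 5. Put $y_t(Z)=u_t\langle G_t,\bar A_t-A_t(Z)\rangle$. Give copy $Z$ the gradient $u_th'(y_t(Z))G_t$.
> 6. Set $d\tilde P_{t+1}\propto e^{h(y_t)}dP_t$.

**Proposition 4.** *Suppose the losses are $L$-Lipschitz and $\mu$-strongly convex, and $\|E_t\|_2^2\le M$. As long as $\sum_{t\le T}u_t^2\le N$, Algorithm 2 has $\operatorname{Reg}_T\le52R(N)/\beta$.*

**Theorem 5.** *For all $d\ge2$, $1\le M\le d$, $T\ge1$ and $0<\mu\le L/2$,*

$$\operatorname{Val}_T(\mu)=\Theta\Big(\min\Big\{LT,\ \frac{L^2}\mu R\Big(\frac{\mu^2T}{L^2}\Big)\Big\}\Big),$$

*with universal constants. For the $L_2$ loss with $b_t\in[-1,2]$, the minimax regret is $\Theta(\min\{T,R(T)\})$.*

For $\mu\le L/\sqrt T$ the second term equals $L\sqrt{T\ln(eM^4)}$. The rate of [3] is thus the first of the five regimes.

**Corollary 6 (small loss).** *For the $L_2$ loss with $b_t\in[-1,2]$, an algorithm that knows only $d$ and $M$ guarantees, for every $T$,*

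$$\operatorname{Reg}_T\le C\big(R(L_T^*)+\ln(eM)\big).$$

*Conversely, for every $0\le\mathcal L\le T$, every learner suffers regret at least $c\min\{T,R(\mathcal L)+\ln(eM)\}$ on some sequence with $L_T^*\le\mathcal L$.*

**Remark 1.** Several ingredients of Algorithm 2 are known. Exponential weights over gradient-based learners appears in [12], and exponential weights with KL projection in [13]. The surrogate $y-y^2$ comes from [14]. Steps 3 and 4 are the constraint reduction of Cutkosky and Orabona [15]. Replacing the comparator by an unbiased random approximation is in the spirit of Maurey's argument, as used in [7]. The dependence on the rank comes from Proposition 1 and Lemma 7 below.

### 4.2 Regret Analysis

The key step is to describe the top of the spectrum with small variance and at small information cost.

**Lemma 7.** *For each $\rho\in\mathcal S_d$ there are a state $\rho'$ and a distribution $Q\in\mathcal P$ such that*

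$$\mathbb E_QW=\rho-\rho',\qquad \operatorname{Var}_Q\langle G,W\rangle\le v\quad\text{for all }G\in\mathcal G.$$

*Moreover:*

- *if $k<d$, then $\|\rho'\|_\infty\le2/(k+1)$ and $\mathrm{KL}(Q\|\pi)\le B$;*
- *if $k=d$, then $\rho'=I/d$ and $\mathrm{KL}(Q\|\pi)\le2B+d^2\ln^+(MN/d^5)$.*

In Appendix B we show that $\beta$ times the regret against $\rho$ is at most

$$\mathrm{KL}(Q\|\pi)+5vN+4\sqrt{N\Lambda}\,\mathbf 1_{k<d}.\tag{2}$$

The three terms pay for locating $Q$, for its variance, and for learning $\rho'$. Each is $O(R(N))$. The matching lower bounds come from two explicit families of measurements, given in Appendix C.

## 5 Summary

We have found the optimal leading constant for online state learning with rank-$M$ measurements and Lipschitz losses. For strongly convex losses, we have found the minimax rate at every dimension, rank and horizon.

Two questions are left open. Algorithm 1 is efficient, but we do not claim an efficient implementation of Algorithm 2. Also, for $T>M^2d^2$ our $L_2$ lower bound uses feedback outside $[0,1]$. If the feedback is confined to $[0,1]$, all upper bounds still hold and the rate is tight for $T\le M^2d^2$ (Remark 2). We do not determine it for longer horizons.

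## Appendix A. Analysis for Algorithm 1

### A.1 The potential

Let $f(x)=e^{x_+}-1-x_+$. For Hermitian $X$, define

$$\Phi(X)=\min_{\theta\in\mathbb R}\big\{\theta+\ln\big(K+\operatorname{Tr}f(X-\theta I)\big)\big\}.$$

The derivative of $e^\theta(K+\operatorname{Tr}f(X-\theta I))$ in $\theta$ is $e^\theta(K-\operatorname{Tr}(X-\theta I)_+)$. So the minimizer is the unique $\theta$ for which $Y=(X-\theta I)_+$ has trace $K$. Put $\zeta=\operatorname{Tr}(e^Y-I)$ and $\omega(X)=(e^Y-I)/\zeta$. Then

$$\zeta\ge K,\qquad e^Y=I+\zeta\,\omega(X),\qquad\Phi(X)=\theta+\ln\zeta.$$

The matrix $Y/K$ is the Frobenius projection of $X/K$ onto $\mathcal S_d$. Hence Algorithm 1 predicts $\omega_t=\omega(X_t)$, where $X_t=-\eta\sum_{s<t}\nabla_s$.

**Lemma 8.** *We have $\Phi(0)\le\ln K$. For all Hermitian $X,G$ and all states $\rho$,*

$$\langle X,\rho\rangle\le\Phi(X)-\ln K+\ln(1+K\|\rho\|_\infty),\tag{3}$$

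$$\Phi(X+G)\le\Phi(X)+\langle G,\omega(X)\rangle+\frac{w(G)^2}8+\frac{\|G\|_2^2}{2K}.\tag{4}$$

*Proof.* The first claim follows by taking $\theta=0$. Write $\omega=\omega(X)$. Since $X\le\theta I+Y$, Jensen's inequality gives

$$\langle X,\rho\rangle\le\theta+\ln\langle e^Y,\rho\rangle\le\theta+\ln(1+\zeta\|\rho\|_\infty).$$

Since $\zeta\ge K$, we have $1+\zeta\|\rho\|_\infty\le(\zeta/K)(1+K\|\rho\|_\infty)$. This proves (3).

The function $f$ is nondecreasing, so $\operatorname{Tr}f$ is monotone in the operator order. Also $f(x)\le e^x-1-x$. Together with Golden–Thompson and $\operatorname{Tr}Y=K$, these facts give

$$\begin{aligned}K+\operatorname{Tr}f(X+G-\theta I)&\le K+\operatorname{Tr}(e^{Y+G}-I-Y-G)\\&\le\zeta\langle\omega,e^G\rangle+\operatorname{Tr}(e^G-I-G).\end{aligned}$$

Therefore

$$\Phi(X+G)-\Phi(X)\le\ln\big(\langle\omega,e^G\rangle+\operatorname{Tr}(e^G-I-G)/K\big).$$

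Replace $G$ by $\epsilon G$ and expand in $\epsilon$. Since $\langle\omega,G^2\rangle-\langle\omega,G\rangle^2\le w(G)^2/4$, we get

$$\Phi(X+\epsilon G)\le\Phi(X)+\epsilon\langle G,\omega\rangle+\frac{\Delta_0\epsilon^2}2+O(|\epsilon|^3),\qquad \Delta_0=\frac{w(G)^2}4+\frac{\|G\|_2^2}K.\tag{5}$$

It remains to make this bound global. Fix $\Delta>\Delta_0$, and let $\varphi(a)=\Phi(X+aG)-\Delta a^2/2$. The potential is monotone and satisfies $\Phi(X+aI)=\Phi(X)+a$. It is therefore Lipschitz in operator norm, so $\varphi$ is continuous.

By (5) at the point $X+aG$, we have $\varphi(a+\epsilon)+\varphi(a-\epsilon)<2\varphi(a)$ for all small $\epsilon\ne0$. So $\varphi$ minus an affine function never has a local minimum. Thus $\varphi$ lies above its chords and is concave. By (5), $\langle G,\omega\rangle$ is a supergradient of $\varphi$ at $0$, so $\varphi(1)\le\varphi(0)+\langle G,\omega\rangle$. Letting $\Delta\downarrow\Delta_0$ proves (4). ∎

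### A.2 Proofs of Proposition 1, Theorem 2 and Corollary 3

*Proposition 1.* Sum (4) over $t$ with $X=X_t$ and $G=-\eta\nabla_t$. Then apply $\Phi(X_1)\le\ln K$ and (3) at $X_{T+1}$, and divide by $\eta$. ∎

*Theorem 2.* By convexity, the regret against $\rho$ is at most $\sum_t\langle\nabla_t,\omega_t-\rho\rangle$. We have $w(\nabla_t)\le L$ and $\|\nabla_t\|_2\le L\|E_t\|_2$. Proposition 1 gives

$$\operatorname{Reg}_T\le\frac{\ln(1+K)}\eta+\frac{\eta L^2T}8\Big(1+\frac{4\lambda^2}K\Big).$$

The stated $\eta$ balances the two terms. ∎

*Corollary 3.* Take $\lambda^2=M$, $a=\ln(eM)\ge1$ and $K=4Ma$. Then $\ln(1+K)\le\ln M+\ln a+\ln5\le2a$. Hence $(1+1/a)\ln(1+K)\le\ln M+\ln a+4$.

The lower bound is the classical one [5]. Use $\ell_t(z)=L(1-z)$, and let $E_t$ be diagonal, with $M$ independent uniform bits followed by zeros. Any learner has expected loss at least $LT/2$. The best of the first $M$ basis states has loss $LT/2-(L/2)\max_{i\le M}S_i$, where the $S_i$ are independent sums of $T$ uniform signs.

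By the central limit theorem and uniform integrability, $\mathbb E\max_iS_i/\sqrt T$ tends to the expected maximum of $M$ standard Gaussians. That expectation is $(1-o(1))\sqrt{2\ln M}$. ∎

## Appendix B. Analysis for Algorithm 2

### B.1 Proof of Lemma 7

Write $\rho=\sum_ip_i\psi_i\psi_i^\dagger$ with orthonormal $\psi_i$ and $p_1\ge\dots\ge p_d$. Set

$$\rho'=\sum_{i>k}p_i\psi_i\psi_i^\dagger+\Big(\sum_{i\le k}p_i\Big)\frac Id.$$

If $k=d$, then $\rho'=I/d$. Otherwise $\|\rho'\|_\infty\le\frac1{k+1}+\frac1d\le\frac2{k+1}$.

Under $Q$, let the columns of $Z$ be $z_i=\sqrt{p_i}\,\psi_i+\xi_i$. Here the $\xi_i$ are independent centered complex Gaussian vectors with covariance $v_iI$, and $v_i\le1/B$ is chosen below. Then $\mathbb E_QW=\rho-\rho'$, and

$$\mathrm{KL}(Q\|\pi)=\sum_{i\le k}\Big[Bp_i+d\Big(\ln\frac1{Bv_i}+Bv_i-1\Big)\Big]\le B+d\sum_{i\le k}\ln\frac1{Bv_i}.\tag{6}$$

For $G\in\mathcal G$, let $G_0$ be its traceless part. Then $\|G_0\|_\infty\le2$, $\|G_0\|_2^2\le M$, and $\langle G,W\rangle=\sum_iz_i^\dagger G_0z_i$. The terms linear and quadratic in $\xi_i$ are uncorrelated, so

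$$\operatorname{Var}_Q\langle G,W\rangle=\sum_{i\le k}\big(2v_ip_i\|G_0\psi_i\|^2+v_i^2\|G_0\|_2^2\big).\tag{7}$$

*Case $k<d$.* Here $N<M^2d^2$, $B=\sqrt N$ and $kM\le B$. Take $v_i=1/B$. Then (6) is at most $B$, and (7) is at most $8/B+kM/B^2\le9/B=v$.

*Case $k=d$.* Here $N\ge M^2d^2$. Let $\kappa=\min\{1,d^5/(MN)\}$, so that $B^3=\kappa MdN$. We put less noise on the heavier eigenvectors:

$$v_i=\frac{\kappa}{B(1+Bp_i/d)}.$$

By $\ln(1+x)\le x$, the bound (6) is at most $2B+d^2\ln(1/\kappa)$. We also have

$$v_ip_i\le\frac{\kappa d}{B^2},\qquad\sum_iv_i^2\le\frac{\kappa d}{B^2},\qquad\sum_i\|G_0\psi_i\|^2\le M.$$

So (7) is at most $3\kappa Md/B^2=3B/N\le v$.

In both cases $|\mathbb E_Q\langle G,W\rangle|=|\langle G,\rho-\rho'\rangle|\le2$. The variance bound therefore implies $Q\in\mathcal P$. ∎

### B.2 Proof of Proposition 4

Fix $\rho$, and take $\rho'$ and $Q$ from Lemma 7. Note that $G_t\in\mathcal G$ and $u_t\le\mu/(48L)\le1/24$.

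*The algorithm is well defined.* The set $\mathcal P$ is convex. It is closed in total variation, because the integral of a nonnegative function is lower semicontinuous in the measure. Under each $P\in\mathcal P$, the matrix $W$ is integrable. By induction, $\nu_t(Z)$ is continuous in $Z$ and $\mathrm{KL}(Q\|\tilde P_t)<\infty$; the latter follows from (1) and (8) below. So $P_t$ exists. The saddle point exists by the minimax theorem.

*Step 1: from states to unconstrained predictions.* The saddle point satisfies, for every $G\in\mathcal G$,

$$\langle G,\bar A_t-\omega_t\rangle\le\langle H_t,\bar A_t-\omega_t\rangle\le\langle H_t,\bar A_t-\rho\rangle.$$

Put $r_t=g_t\langle E_t,\omega_t-\rho\rangle$. Taking $G=-\operatorname{sgn}(g_t)E_t$ gives $\beta r_t\le u_t\langle G_t,\bar A_t-\rho\rangle$.

By strong convexity, the regret against $\rho$ in round $t$ is at most $r_t-\frac\mu{2L^2}r_t^2\le r_t-\beta r_t^2$. Since $|\beta r_t|\le1/48$ and $h$ is nondecreasing,

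$$\beta\big[\ell_t(\langle E_t,\omega_t\rangle)-\ell_t(\langle E_t,\rho\rangle)\big]\le h(\beta r_t)\le h\big(u_t\langle G_t,\bar A_t-\rho\rangle\big).$$

*Step 2: randomizing the comparator.* Let $y_t^*(Z)=u_t\langle G_t,\bar A_t-W(Z)-\rho'\rangle$. Under $Q$ it has mean $u_t\langle G_t,\bar A_t-\rho\rangle$ and variance at most $u_t^2v$. Since $h'$ is $2$-Lipschitz,

$$h\big(u_t\langle G_t,\bar A_t-\rho\rangle\big)\le\mathbb E_Qh(y_t^*)+u_t^2v.$$

*Step 3: the inner learners.* If $k=d$, then $\nu_t(Z)=I/d=\rho'$, so $y_t^*=y_t$. Otherwise let $\nabla_t(Z)=u_th'(y_t(Z))G_t$. It satisfies $w(\nabla_t(Z))\le4u_t$ and $\|\nabla_t(Z)\|_2^2\le4u_t^2M$. Concavity of $h$ and Proposition 1 give, for every $Z$,

$$\sum_t\big[h(y_t^*)-h(y_t)\big]\le\sum_t\langle\nabla_t(Z),\nu_t(Z)-\rho'\rangle\le\frac\Lambda\eta+4\eta N=4\sqrt{N\Lambda}.$$

*Step 4: exponential weights.* For all real $y$,

$$e^{h(y)}\le1+y+(|y|-\tfrac14)_+^2.$$

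For $|y|\le\frac12$, this follows from $y-y^2\le\ln(1+y)$. For $y\ge\frac12$, it follows from $e^{1/4}\le\frac32$. For $y\le-\frac12$, the left side is at most $e^{-3/4}<\frac12$, and the right side equals $\frac12+(|y|-\frac34)^2$.

Let $\delta(Z)=(|\langle G_t,W(Z)\rangle|-2)_+$. Then $|\langle G_t,A_t(Z)\rangle|\le3+\delta(Z)$, so $|y_t|\le u_t(6+\delta+\mathbb E_{P_t}\delta)$. We have $6u_t\le\frac14$, $\mathbb E_{P_t}y_t=0$ and $\mathbb E_{P_t}\delta^2\le v$. Therefore

$$\mathbb E_{P_t}e^{h(y_t)}\le1+u_t^2\,\mathbb E_{P_t}(\delta+\mathbb E_{P_t}\delta)^2\le1+4u_t^2v.$$

The update rule gives

$$\mathrm{KL}(Q\|\tilde P_{t+1})=\mathrm{KL}(Q\|P_t)-\mathbb E_Qh(y_t)+\ln\mathbb E_{P_t}e^{h(y_t)}.\tag{8}$$

Applying (1) and summing over $t$ yields $\sum_t\mathbb E_Qh(y_t)\le\mathrm{KL}(Q\|\pi)+4vN$.

*Conclusion.* The four steps prove (2), and $5vN=45B$. If $k=d$, then (2) is at most $47B+d^2\ln^+(MN/d^5)\le47R(N)$.

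If $k<d$, then $k+1\ge\max\{1,\sqrt N/M\}$, so

$$\Lambda\le\ln3+\ln^+\min\{M,M^2/\sqrt N\}\le2R(N)^2/N.$$

Hence (2) is at most $46\sqrt N+4\sqrt2\,R(N)\le52R(N)$. ∎

### B.3 Upper bounds in Theorem 5 and Corollary 6

For Theorem 5, take $N=\mu^2T/L^2$, which is at least $\sum_tu_t^2$. The bound $LT$ holds for every learner.

For Corollary 6, we use restarts as in [2], but we double the value of $R$. Define $N_j\ge1$ by $R(N_j)=2^jR(1)$ for $j\ge0$. In block $j$, run a fresh copy of Algorithm 2 with budget $2N_j$. End the block as soon as its sum of $u_t^2$ exceeds $N_j$.

For the $L_2$ loss, $u_t^2\le\min\{1,\ell_t(\langle E_t,\omega_t\rangle)\}$. So no block exceeds its budget. Let $J$ be the last block and $L_T$ the learner's total loss. If $J\ge1$, then $N_{J-1}\le L_T$. Summing Proposition 4 over the blocks gives

$$\operatorname{Reg}_T\le C\sum_{j\le J}R(N_j)\le C\big(R(1)+R(L_T)\big).$$

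If $\operatorname{Reg}_T>0$, subadditivity gives $R(L_T)\le R(L_T^*)+\sqrt{\operatorname{Reg}_T\ln(eM^4)}$. Solving for $\operatorname{Reg}_T$ proves the claim. ∎

## Appendix C. Analysis for the lower bounds

Put $\alpha=\mu/L\le\frac12$ and $N=\alpha^2T$. We use the offset Rademacher method of Rakhlin and Sridharan [16].

Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. A *strategy* chooses $E_t$ of rank at most $M$ and $m_t\in[0,1]$ as functions of the earlier signs. It also chooses a state $\rho$ as a function of all the signs. Its *value* is

$$\mathbb E\sum_t(\varepsilon_tx_t-\alpha x_t^2),\qquad x_t=\langle E_t,\rho\rangle-m_t.$$

Let $\mathcal V$ be the supremum of the value over strategies. Unused rounds are filled with $E_t=0$ and $m_t=0$.

The losses

$$\ell_t(z)=\tfrac L2\big[\alpha(z-m_t)^2-\varepsilon_t(z-m_t)\big]$$

are $L$-Lipschitz and $\mu$-strongly convex. Every learner has nonnegative expected loss, so $\operatorname{Val}_T(\mu)\ge L\mathcal V/2$. For $L=4$ and $\mu=2$, these are $L_2$ losses with $b_t=m_t+\varepsilon_t\in[-1,2]$, up to an additive constant. It therefore suffices to prove

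$$\mathcal V\ge c\min\{T,R(N)/\alpha\}.\tag{9}$$

We use the following consequence of Hölder's inequality for a real random variable $S$:

$$\mathbb ES^2=\tau,\quad\mathbb ES^4\le3\tau^2\quad\Longrightarrow\quad\mathbb E|S|\ge\sqrt{\tau/3}.\tag{10}$$

### C.1 A cube of states

**Lemma 9.** *Let $r\le k\le q$ be powers of two with $r\le M$, $2q\le d$ and $kq\le T$. Then*

$$\alpha\mathcal V\ge c\,kq\,\ln\Big(1+\sqrt{Nr/(k^3q^2)}\Big).$$

*Proof.* Put $D=kq$, $\gamma=\frac1{2k}\sqrt{r/q}$ and $m_0=\frac r{4k}+\frac r{4q}$. We first construct rank-$r$ projectors $F_1,\dots,F_D$ and, for every $\theta\in[-\gamma,\gamma]^D$, a state $\rho_\theta$ such that

$$\langle F_j,\rho_\theta\rangle=m_0+\theta_j\qquad\text{for all }j.\tag{11}$$

Tensor products of $I,\sigma^x,\sigma^z,\sigma^x\sigma^z$ give $r^2$ real orthogonal $r\times r$ matrices that are pairwise orthogonal in the trace inner product. Partition a $q\times k$ matrix into $r\times r$ blocks. Placing one of these matrices in one block, with zeros elsewhere, gives $D$ partial isometries $V_j$ with $\operatorname{Tr}V_i^\top V_j=r\delta_{ij}$.

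Let $X=\frac{2k}r\sum_j\theta_jV_j$. Each block of $r$ rows supports $kr$ of the $V_j$. So that part of $X$ has squared Frobenius norm at most $4k^3\gamma^2=kr/q$. Add nonnegative multiples of the identity to the diagonal blocks of $XX^\top$ until each has trace exactly $kr/q$. The result $Y$ satisfies $Y\ge XX^\top$ and $\operatorname{Tr}Y=k$. On $\mathbb C^k\oplus\mathbb C^q\subseteq\mathbb C^d$, set

$$F_j=\frac12\begin{pmatrix}V_j^\top V_j&V_j^\top\\V_j&V_jV_j^\top\end{pmatrix},\qquad\rho_\theta=\frac1{2k}\begin{pmatrix}I&X^\top\\X&Y\end{pmatrix}.$$

Then $F_j$ is a rank-$r$ projector, and $\rho_\theta$ is a state by the Schur complement criterion. Moreover $\langle F_j,\rho_\theta\rangle=\frac1{4k}(r+4k\theta_j+kr/q)$, which is (11).

Now measure each $F_j$ for $\tau=\lfloor T/D\rfloor$ rounds. Fix $j$, and put

$$\tau_1=\min\{\tau,\lfloor(\alpha\gamma)^{-2}\rfloor\},\qquad\tau_i=4^{i-1}\tau_1,\qquad\gamma_i=2^{-i-2}\gamma.$$

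Run phases of lengths $\tau_1,\dots,\tau_J$, with $J\ge1$ as large as fits in $\tau$ rounds. Let $S_i$ be the sum of the signs in phase $i$. Let $s_i=1$ if $S_i\ge0$, and $s_i=-1$ otherwise. In phase $i$ use $m_t=m_0+\sum_{l<i}\gamma_ls_l$, which lies in $[0,1]$ by (11). At the end choose $\theta_j=\sum_{l\le J}\gamma_ls_l$.

In phase $i$ we have $x_t=\sum_{l\ge i}\gamma_ls_l$, so $|x_t|\le2\gamma_i$. The later $s_l$ are independent of $S_i$, and $\alpha\gamma_i\sqrt{\tau_i}\le\frac18$. By (10), the phase contributes at least

$$\gamma_i\sqrt{\tau_i/3}-4\alpha\tau_i\gamma_i^2\ge\Big(\frac1{\sqrt3}-\frac12\Big)\frac{\gamma\sqrt{\tau_1}}8.$$

If $\alpha\gamma\sqrt\tau\le1$, this is at least $c\gamma\sqrt\tau$. Otherwise each phase contributes at least $c/\alpha$, and maximality of $J$ gives $4^{J+1}>\tau/\tau_1\ge\alpha^2\gamma^2\tau$. In both cases coordinate $j$ contributes at least $\frac c\alpha\ln(1+\alpha\gamma\sqrt\tau)$. Sum over $j$ and use $\alpha^2\gamma^2\tau\ge Nr/(8k^3q^2)$. ∎

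### C.2 Adaptively rotated Pauli measurements

The next strategy supplies the logarithmic factor all the way to $N=M^4$.

**Lemma 10.** *Let $k$ be a power of two with $k^2\ge2\sqrt N$. Let $J$ be an integer with $1\le J\le T$ and $2^Jk\le M$. Then $\mathcal V\ge c\sqrt{JT}$.*

*Proof.* Work in a subspace $(\mathbb C^2)^{\otimes J}\otimes\mathbb C^k$ of $\mathbb C^d$, and extend all operators by zero. Every measurement then has rank at most $M$.

Run $J$ phases of length $\tau=\lfloor T/J\rfloor$. In each phase, let $\Pi_t$ cycle through the $k^2$ Hermitian Pauli strings on $\mathbb C^k$. After phase $j$, define

$$S_j=\sum_{t\in\text{phase }j}\varepsilon_t\Pi_t,\qquad U_j=\operatorname{sgn}(S_j),\qquad C_j=|0\rangle\langle0|_j\otimes I+|1\rangle\langle1|_j\otimes U_j.$$

Here $\operatorname{sgn}0=1$, so $U_j$ is a Hermitian unitary. Put $\Gamma_j=C_1\cdots C_j$ and $\Gamma_0=I$. The measurements in phase $j$ and the final state are

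$$E_t=\tfrac12\big(I+\Gamma_{j-1}(\sigma_j^x\otimes\Pi_t)\Gamma_{j-1}^\dagger\big),\qquad\rho=\Gamma_J\big(|+\rangle\langle+|^{\otimes J}\otimes I/k\big)\Gamma_J^\dagger,$$

and we take $m_t=\frac12$.

The state $\Gamma_j^\dagger\rho\,\Gamma_j$ has marginal $|+\rangle\langle+|\otimes I/k$ on qubit $j$ and the register $\mathbb C^k$. Indeed, $C_{j+1},\dots,C_J$ do not touch qubit $j$, and they act on the register as a mixture of unitaries. Also

$$C_j^\dagger(\sigma_j^x\otimes\Pi_t)C_j=|0\rangle\langle1|_j\otimes\Pi_tU_j+|1\rangle\langle0|_j\otimes U_j\Pi_t.$$

It follows that $x_t=\operatorname{Tr}(\Pi_tU_j)/(2k)$ in phase $j$. The sum of $\varepsilon_tx_t$ over that phase is therefore $\|S_j\|_1/(2k)$.

Pairing the signs gives $\mathbb E\operatorname{Tr}S_j^2=k\tau$ and $\mathbb E\operatorname{Tr}S_j^4\le3k\tau^2$. Applying (10) to a uniformly random eigenvalue yields $\mathbb E\|S_j\|_1\ge k\sqrt{\tau/3}$.

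By Parseval's identity, the sum of $x_t^2$ over one full cycle of Pauli strings is $\frac14$. Since $\alpha\le\frac12$ and $\alpha\sqrt\tau\le\sqrt N\le k^2/2$, each phase contributes at least

$$\frac{\sqrt\tau}{2\sqrt3}-\frac\alpha4\Big(1+\frac\tau{k^2}\Big)\ge\Big(\frac1{2\sqrt3}-\frac14\Big)\sqrt\tau\ge\frac{\sqrt\tau}{30}.$$

Summing over the $J$ phases proves the lemma. ∎

### C.3 Lower bound in Theorem 5

Define

$$R_0(N)=\min\big\{\sqrt N,\ (MdN)^{1/3},\ d^2\big(1+\tfrac13\ln^+(MN/d^5)\big)\big\}.$$

We first show that $\alpha\mathcal V\ge cR_0(N)$. Let $q_0$ be the largest power of two at most $d/2$, and $r_0$ the largest power of two at most $\min\{M,q_0\}$. Then $q_0\ge d/4$ and $r_0\ge M/4$.

*Case 1: $\sqrt N\le r_0q_0$.* Let $D$ be the largest power of two at most $\max\{1,\sqrt N\}$, so $D\le T$. Apply Lemma 9 with $q=\min\{D,q_0\}$ and $k=r=D/q$. It gives $\alpha\mathcal V\ge cD\ln(1+\sqrt N/D)\ge c\sqrt N$.

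*Case 2: $\sqrt N>r_0q_0$.* Take $r=r_0$ and $q=q_0$. Let $k$ be the largest power of two at most $\min\{q,(Nr/q^2)^{1/3}\}$. Then $k\ge r$ and $kq\le(rqN)^{1/3}\le\sqrt N\le T$, so Lemma 9 applies. If $Nr\le q^5$, it gives $\alpha\mathcal V\ge c(rqN)^{1/3}$. Otherwise it gives $\alpha\mathcal V\ge cq^2(1+\ln(Nr/q^5))$. Both bounds are at least $cR_0(N)$.

For $N\ge M^4$ we have $R(N)=R_0(N)$, so (9) holds.

For $N<M^4$ we have $R_0(N)=\sqrt N$. Let $k\ge1$ be the smallest power of two with $k^2\ge2\sqrt N$, so that $k\le3\max\{N,1\}^{1/4}$. If $M<2k$, then $R(N)\le C\sqrt N$, and (9) holds again. Otherwise

$$\lfloor\log_2(M/k)\rfloor\ge c\ln\big(eM^4/\max\{N,1\}\big).$$

Lemma 10 with $J=\min\{T,\lfloor\log_2(M/k)\rfloor\}$ then gives (9). ∎

**Remark 2.** For the $L_2$ loss and $T\le M^2d^2$, taking $k=r_0$ in Case 2 loses only a constant factor. All the strategies used then have a fixed state $\rho_0$ with $\langle E_t,\rho_0\rangle\in[\frac14,\frac12]$ in every used round. This state is the center of the cube in Lemma 9, and the maximally mixed state of the subspace in Lemma 10. Use the comparator $(\rho+7\rho_0)/8$ and the feedback $b_t=(m_t+\varepsilon_t+7\langle E_t,\rho_0\rangle)/8$, with $b_t=0$ in unused rounds. This keeps $b_t\in[0,1]$ and divides the lower bound by $64$.

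### C.4 Lower bound in Corollary 6

Let $J=\min\{T,\lfloor\log_2\max\{M,2\}\rfloor\}$. Choose a uniformly random basis state of $J$ qubits inside $\mathbb C^d$, and measure its qubits one at a time with exact feedback. These measurements have rank $2^{J-1}\le M$. Fill the remaining rounds with $E_t=0$ and $b_t=0$. Then $L_T^*=0$, and the expected regret is at least $J/4\ge c\min\{T,\ln(eM)\}$.

If $\mathcal L\le4\ln(eM^4)$, then $R(\mathcal L)\le2\ln(eM^4)$, so this bound suffices.

Otherwise $R(\mathcal L)\le\mathcal L$. Run the $L_2$ strategy of Theorem 5 for $\lfloor\mathcal L/4\rfloor\ge\mathcal L/8$ rounds, and fill the rest in the same way. Each loss is at most $4$, so $L_T^*\le\mathcal L$. The expected regret is at least $cR(\mathcal L)$. The larger of the two lower bounds proves the claim. ∎
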